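## ENTROPIES AND MIXING TIMES OF GIBBS SAMPLERS FOR DIRICHLET MIXTURES OF NORMAL DENSITIES

Claude

*Autonomous unpublished manuscript*

We study how long the Pólya urn Gibbs sampler must run before it delivers the posterior distribution of a Dirichlet mixture. For any positive bounded kernel, nonatomic base measure and data set, we bound the relaxation time in terms of the ratio of the maximum likelihood to the marginal likelihood. Entropy and prior mass estimates therefore give mixing times as well as posterior rates.

We then consider location and location-scale mixtures of normals on $\mathbb R^d$, with a normal base measure for the location and a scale prior whose density is bounded below on its support $[\underline\sigma,\bar\sigma]$, where $\underline\sigma\ge1/n$. For data of size $O(\sqrt{\log n})$, the logarithm of the mixing time is at most a multiple of the entropy bound $\underline\sigma^{-d}(\log n)^{d+1}$. For location mixtures with an unknown common scale, this is the exact order in the worst case over true mixtures with sub-Gaussian mixing distributions. Here we assume that $\underline\sigma<\bar\sigma/\sqrt2$ is fixed, or that $\underline\sigma$ tends to zero no faster than $n^{-\gamma}$ with $\gamma<1/d$.

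The lower bound holds for all samplers that update the scale and the latent locations in turn, and it affects their density estimates. Started from one cluster and run for polynomial time, they have worst-case error of order at least $n^{-\kappa}$ for every $\kappa\in(\underline\sigma^2/\bar\sigma^2,1/2)$ when $\underline\sigma$ is fixed, although the posterior converges at a nearly parametric rate. Over $\beta$-Hölder densities their worst-case error is of order at least $(\log n)^{-\beta/2}$.

*AMS 2020 subject classifications.* Primary 62G07, 62G20; secondary 60J22.

*Key words and phrases.* Dirichlet mixture, entropy, Gibbs sampler, mixing time, mixture of normals, prior mass, spectral gap.

**1. Introduction.** Dirichlet mixtures of normal densities are the standard priors for Bayesian density estimation, and their posterior distributions are known to be very accurate. Ghosal and van der Vaart (2001) proved that the posterior converges at the rate $n^{-1/2}$, up to a logarithmic factor, when the true density is a normal mixture with scale in a known interval $[\underline\sigma,\bar\sigma]$. Their proof rests on two estimates of order $(\log n)^2$: one for the entropy of the model and one for the negative logarithm of the prior mass near the truth. When the scale may be arbitrarily small, suitable location mixtures attain the rate $n^{-\beta/(2\beta+d)}$ at $\beta$-smooth densities on $\mathbb R^d$, again up to logarithms. See Ghosal and van der Vaart (2007), Kruijer, Rousseau and van der Vaart (2010) and Shen, Tokdar and Ghosal (2013).

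These theorems concern the exact posterior, which is a sum over all partitions of the sample [Lo (1984)]. What is reported in practice is the output of a Gibbs sampler, such as those of Escobar (1994), MacEachern (1994) and Escobar and West (1995); see Neal (2000) for a survey. Little is known about how long such a sampler must run before the theorems apply to it. Petrone, Roberts and Rosenthal (1999) proved uniform ergodicity for bounded kernels, with constants that deteriorate rapidly in $n$. Franzolini and Gaffi (2026) bounded the cost of one iteration of a slice sampler. For normal mixtures with a fixed number of components, Tosh and Dasgupta (2014) constructed data on which Gibbs sampling takes exponential time. We know of no published subexponential upper bound for Dirichlet mixtures of normals.

In this paper we show that the running time is controlled by the same estimates as the posterior rate. Our first result holds for every positive bounded kernel, nonatomic base measure and data set. It bounds the relaxation time of the sampler in terms of the ratio of the nonparametric maximum likelihood to the marginal likelihood. Entropy controls the numerator of this ratio and prior mass controls the denominator. No identifiability or separation of components is needed, and the model may be misspecified.

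For location and location-scale mixtures of normals, under the conditions on the prior in Section 2 and for all data of size $O(\sqrt{\log n})$, we deduce that

$$\log T_{\rm mix}\lesssim\underline\sigma^{-d}(\log n)^{d+1}.\tag{1.1}$$

We then prove the reverse inequality for location mixtures with a prior on the common scale. The data are sampled from a suitable normal mixture with a sub-Gaussian mixing distribution. The result holds in every dimension if $\underline\sigma<\bar\sigma/\sqrt2$ is fixed, or if $\underline\sigma\to0$ with $\underline\sigma\ge n^{-\gamma}$ for some $\gamma<1/d$. In the univariate setting of Ghosal and van der Vaart (2001), with a normal base measure and $\underline\sigma<\bar\sigma/\sqrt2$, the worst-case mixing time is thus $n^{\Theta(\log n)}$.

As a statistical rate, the entropy bound is now known to be too large by a factor $\log n$. For a known scale, the minimax squared Hellinger risk is of order $(\log n)^d/n$ [Kim and Guntuboyina (2022), Wang and Li (2026); see Chen and Wu (2026) for compact supports]. As a bound on the logarithm of the mixing time, it is exact.

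Slow mixing would matter little if it affected only the clustering, but here it affects the density estimate. Suppose that the sampler is started from one cluster, or from a random allocation into a few clusters, and is run for polynomial time. For fixed $\underline\sigma$, its worst-case error is then of order at least $n^{-\kappa}$ for every $\kappa\in(\underline\sigma^2/\bar\sigma^2,1/2)$. Over $\beta$-Hölder densities its worst-case error is at least a multiple of $(\log n)^{-\beta/2}$, and the minimax rate requires at least $\exp(n^{d/(2\beta+d)-o(1)})$ steps. These statements hold for every sampler that updates the scale and the latent locations in turn. Split-merge moves at a fixed scale [Jain and Neal (2004)] do not help, and neither would exact sampling given the scale. As in minimax lower bounds, the true densities depend on $n$. We make no claim about samplers started at a small scale.

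The upper bound uses the path method of Diaconis and Stroock (1991) and Sinclair (1992), and a decomposition in the spirit of Madras and Randall (2002). The new ingredient is a random path of allocations that follows the line segment between two mixing distributions. The lower bound uses a bottleneck argument as in Jerrum (1992). It also uses an upper bound on prior mass, as in Castillo (2008), and a change of measure from the theory of misspecified models [Kleijn and van der Vaart (2006)]. Its main ingredient is a small ball estimate for the Dirichlet process. In other models, posterior concentration has been related to mixing by Belloni and Chernozhukov (2009) and Yang, Wainwright and Jordan (2016). The closest analogue of our negative results is the failure of cold starts for Gaussian process priors found by Bandeira, Maillard, Nickl and Wang (2023).

Section 2 describes the models and samplers. The general bound is proved in Section 3 and applied to normal mixtures in Section 4. Section 5 contains the matching lower bound, and Section 6 treats smooth densities. Section 7 discusses other samplers and priors. Two auxiliary lemmas are proved in the Appendix.

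**2. Notation and preliminaries.** Let $\alpha$ be a finite nonatomic measure on a Polish space $\Theta$, with total mass $m>0$, and let $\bar\alpha=\alpha/m$. In a Dirichlet mixture, $F$ has the Dirichlet process distribution $D_\alpha$, the latent variables $\theta=(\theta_1,\dots,\theta_n)$ are a sample from $F$, and $X_i$ has density $f(\cdot\mid\theta_i)$. We assume that $n\ge2$ and that each $f_i=f(X_i\mid\cdot)$ is positive and bounded. We write $Fg=\int g\,dF$ and $m^{(j)}=m(m+1)\cdots(m+j-1)$.

Let $U_n=\int F^n\,D_\alpha(dF)$ be the prior law of $\theta$. The ties in $\theta$ define a partition $\mathcal C$ into $K=K(\theta)$ clusters. Under $U_n$, a partition with cluster sizes $n_1,\dots,n_K$ has probability

$$\frac{m^K}{m^{(n)}}\prod_{j=1}^K(n_j-1)!,\tag{2.1}$$

and given the partition, the distinct values are independent with law $\bar\alpha$ [Antoniak (1974)]. We shall often use

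$$m\le\frac{m^{(j)}}{(j-1)!}=m\prod_{l=1}^{j-1}\Big(1+\frac ml\Big)\le m(en)^m,\qquad1\le j\le n.\tag{2.2}$$

The likelihood is $L(F)=\prod_iFf_i$. Put

$$M=\sup_FL(F),\qquad Z=\int L\,dD_\alpha,\qquad Z_k=\int_{K(\theta)\le k}\prod_if_i(\theta_i)\,U_n(d\theta),$$

so that $Z_k\le Z_n=Z\le M$. The posterior law of $\theta$ is $\Pi(d\theta)=Z^{-1}\prod_if_i(\theta_i)U_n(d\theta)$. Given the other coordinates $\theta_{-i}$, the law of $\theta_i$ is proportional to $f_i\cdot(\alpha+\sum_{j\ne i}\delta_{\theta_j})$.

Let $\phi_\sigma$ be the $N(0,\sigma^2I)$ density on $\mathbb R^d$ and let $G$ be a prior for $\sigma$. The *location model* is

$$p_{F,\sigma}(x)=\int\phi_\sigma(x-z)\,dF(z),\qquad(F,\sigma)\sim D_\alpha\times G,\tag{2.3}$$

and the *location-scale model* is

$$p_F(x)=\int\phi_\sigma(x-z)\,dF(z,\sigma),\qquad F\sim D_{\alpha\times G}.\tag{2.4}$$

Model (2.4) is a Dirichlet mixture, and so is (2.3) for given $\sigma$. In the latter case we write $M(\sigma)$, $Z(\sigma)$ and $Z_k(\sigma)$, and put $Z=\int Z(\sigma)\,dG(\sigma)$. The posterior in (2.3) is $\Pi(d\theta,d\sigma)=Z^{-1}l_\sigma(\theta)U_n(d\theta)G(d\sigma)$, where

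$$l_\sigma(\theta)=(2\pi\sigma^2)^{-nd/2}e^{-S(\theta)/(2\sigma^2)},\qquad S(\theta)=\sum_i|X_i-\theta_i|^2.$$

A mixture of normals with scales at least $\sigma$ is a location mixture with scale $\sigma$. Hence $M(\sigma)$ is nonincreasing, and in model (2.4) with scales in $[\underline\sigma,\bar\sigma]$ we have $M=M(\underline\sigma)$.

The *Gibbs sampler* chooses one of $n+2$ moves uniformly at each step:

- for some $i$, it redraws $\theta_i$ given all the other variables;
- it redraws $\sigma$ given $\theta$, or does nothing if there is no common scale;
- it redraws the distinct values of $\theta$ given the partition and the common scale, if any.

Let $\mathcal F_j$ be the $\sigma$-field held fixed by move $j$. The *relaxation time* $T_{\rm rel}$ is the least constant such that, under $\Pi$,

$$\operatorname{Var}h\le\frac{T_{\rm rel}}{n+2}\sum_jE\operatorname{Var}(h\mid\mathcal F_j)\qquad\text{for all }h\in L_2(\Pi).$$

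To *start from a partition* $\mathcal C$ means to start from $\Pi(\cdot\mid\mathcal C)$. The transition operator is an average of orthogonal projections. Thus after $t$ steps the total variation distance to $\Pi$ is at most

$$\Pi(\mathcal C)^{-1/2}e^{-t/T_{\rm rel}}.\tag{2.5}$$

The *mixing time* $T_{\rm mix}$ is the first time at which the distance is at most $1/4$ for every starting partition. The output $p^{(t)}$ at time $t$ is the mixture density with mixing distribution drawn from the Dirichlet process whose base measure has been increased by $\sum_i\delta_{\theta_i}$. In model (2.3) it uses the current scale.

For the lower bounds we allow more general algorithms. An *alternating sampler* for (2.3) is a Markov chain, possibly inhomogeneous, whose transitions preserve $\Pi$ and never change $\theta$ and $\sigma$ in the same step. The Gibbs sampler is an example.

We use the following conditions, in which $b$ and $\bar\sigma$ are fixed, while $\underline\sigma$ and $G$ may depend on $n$.

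(A) The measure $\alpha$ is fixed, and $\bar\alpha$ has a finite second moment and a density at least $b^{-1}e^{-b|z|^2}$ on $\mathbb R^d$.

(B) $G$ is supported on $[\underline\sigma,\bar\sigma]$ and has a density at least $n^{-b}$ there, where $1/n\le\underline\sigma\le\bar\sigma-1/b$.

Fix $b_0\ge\max(4\bar\sigma^2,2^{d+1})$. Let $\mathcal P_0$ be the class of $p_{F_0,\sigma_0}$ with $\sigma_0\in[\underline\sigma,\bar\sigma]$ and $\int e^{|z|^2/b_0}dF_0(z)\le b_0$. Put

$$\lambda=\log n,\qquad H(\sigma)=\sigma^{-d}\lambda^{d+1},\qquad H_n=H(\underline\sigma),\qquad Q=[-A\sqrt\lambda,A\sqrt\lambda]^d,$$

where $A$ is a constant. If $A$ is large, a sample from $p_0$ lies in $Q$ with probability tending to one, uniformly over $\mathcal P_0$.

The Hellinger distance is $d_H(p,q)=\|\sqrt p-\sqrt q\|_2\ge\|p-q\|_1/2$. The constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$ or the data and may change between occurrences. Statements about normal mixtures are for sufficiently large $n$.

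**3. A general bound for the relaxation time.** In this section the kernel and the data are arbitrary.

THEOREM 3.1. *For every Dirichlet mixture as in Section 2, every integer $k\ge1$ and every $h\in L_2(\Pi)$,*

$$\operatorname{Var}h\le\frac{4n^{k+1}(en)^m}{m}\,\frac M{Z_k}\sum_{i=1}^nE\operatorname{Var}(h\mid\theta_{-i}).\tag{3.1}$$

The idea is to join two posterior draws $F$ and $F'$ by the segment $(1-t)F+tF'$. As $t$ increases, the observations move one at a time from the atoms of $F$ to those of $F'$. By concavity, the log likelihood has no valley along the segment. The prior, unlike one with a fixed number of components, has room for the atoms of both endpoints.

PROOF. Draw $(F,\theta)$ and $(F',\theta')$ independently from the joint posterior, the second conditioned on $K(\theta')\le k$. Their joint law is

$$\frac{1\{K(\theta')\le k\}}{ZZ_k}\,D_\alpha(dF)D_\alpha(dF')\prod_jf_j(\theta_j)F(d\theta_j)\,f_j(\theta'_j)F'(d\theta'_j).\tag{3.2}$$

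Put $p_j=Ff_j$, $p'_j=F'f_j$ and $p_j(t)=(1-t)p_j+tp'_j$. Given these variables, take independent times $T_j\in(0,1)$ with

$$P(T_j\le t)=\frac{tp'_j}{p_j(t)},\qquad P(T_j\in dt)=\frac{p_jp'_j}{p_j(t)^2}\,dt.$$

Starting from $\theta$, replace $\theta_j$ by $\theta'_j$ at time $T_j$. Let $\xi^{i,-}$ and $\xi^{i,+}$ be the states just before and just after $T_i$. They differ only in coordinate $i$. With $h_i=h-E(h\mid\theta_{-i})$, we therefore have

$$h(\theta')-h(\theta)=\sum_i\big[h_i(\xi^{i,+})-h_i(\xi^{i,-})\big].$$

Since $\theta\sim\Pi$ is independent of $\theta'$,

$$\operatorname{Var}h\le E\big(h(\theta')-h(\theta)\big)^2\le2n\sum_iE\big[h_i^2(\xi^{i,+})+h_i^2(\xi^{i,-})\big].\tag{3.3}$$

Fix $i$. For $I\subset\{1,\dots,n\}$, let $\xi$ be $\xi^{i,+}$ if $i\in I$ and $\xi^{i,-}$ otherwise. Let $\nu_I$ be the law of $\xi$ restricted to the event that its set of replaced coordinates is $I$. The laws of $\xi^{i,+}$ and $\xi^{i,-}$ add up to $\sum_I\nu_I$. Clearly $\nu_\emptyset\le\Pi$ and $\nu_{\{1,\dots,n\}}\le(Z/Z_k)\Pi$.

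Now let $r=|I|$ satisfy $1\le r\le n-1$. Bound the indicator in (3.2) by $1\{K(\xi_I)\le k\}$. Then integrate out the coordinates that do not appear in $\xi$, which gives $p_j$ for $j\in I$ and $p'_j$ for $j\notin I$. On $T_i\in dt$, multiply by the probabilities that the other times fall on the required sides of $t$. Each $j\ne i$ contributes $p_jp'_j/p_j(t)$, multiplied by $t$ if $j\in I$ and by $1-t$ otherwise. Coordinate $i$ contributes $p_ip'_i/p_i(t)$, multiplied by $p_i/p_i(t)\le1/(1-t)$ if $i\in I$ and by $p'_i/p_i(t)\le1/t$ otherwise. In both cases the product is at most

$$t^{r-1}(1-t)^{n-r-1}\prod_j\frac{p_jp'_j}{p_j(t)}.$$

Since $p_j(t)\ge p_j^{1-t}(p'_j)^t$, the last product is at most $L(F)^tL(F')^{1-t}\le M$. Integrating over $t$, $F$ and $F'$, we obtain

$$\nu_I(d\xi)\le\frac M{ZZ_k}\,\frac{(r-1)!\,(n-r-1)!}{(n-1)!}\,1\{K(\xi_I)\le k\}\prod_jf_j(\xi_j)\,U_r(d\xi_I)\,U_{n-r}(d\xi_{I^c}).\tag{3.4}$$

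Because $\alpha$ is nonatomic, (2.1) gives

$$U_r(d\xi_I)\,U_{n-r}(d\xi_{I^c})=\frac{m^{(n)}}{m^{(r)}m^{(n-r)}}\,1\{I\text{ is a union of clusters of }\xi\}\,U_n(d\xi).\tag{3.5}$$

By (2.2), the product of the two ratios of factorials in (3.4) and (3.5) is at most $(en)^m/m$. For given $\xi$, there are at most $n^k$ nonempty unions of at most $k$ clusters. Since $(en)^m/m\ge2$,

$$\sum_I\nu_I\le\Big(1+\frac Z{Z_k}+\frac{n^k(en)^m}m\frac M{Z_k}\Big)\Pi\le\frac{2n^k(en)^m}m\frac M{Z_k}\,\Pi.$$

Substitute this in (3.3) and note that $\Pi h_i^2=E\operatorname{Var}(h\mid\theta_{-i})$. $\square$

REMARK 3.1. The power of $M/Z_k$ in (3.1) cannot be reduced. Let $\bar\alpha$ be uniform on $[0,1]$ and let $\log(2(en)^m)\le R\le n$. Take $f_i=e^{2R/n}$ on $[0,e^{-R}]$ and $f_i=1$ elsewhere. Then $Z_1\ge2$ and $M/Z_1\le(en)^me^R$. The event that no coordinate lies in $[0,e^{-R}]$ has posterior probability at most $1/2$, and an update of one coordinate leaves it with probability $O(e^{-R}/n)$. Its indicator requires a constant of order at least $e^R$ in (3.1).

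The number of clusters can be eliminated from the bound. Let $\mathcal P$ be the class of all mixtures of the kernel, and let $B(\varepsilon,p_0)$ be the set of $p$ for which $P_0\log(p_0/p)$ and $P_0\log^2(p_0/p)$ are at most $\varepsilon^2$.

COROLLARY 3.1. *Let $R=\log(M/Z)$ and $\gamma>0$. With constants depending only on $m$ and $\gamma$,*

$$\log T_{\rm rel}\lesssim(R+\log n)\log n\qquad\text{and}\qquad\log T_{\rm rel}\lesssim R+n^\gamma.$$

*Suppose further that the data are a sample from $p_0$ and that $n\varepsilon_n^2\to\infty$. If $\log N_{[\,]}(\varepsilon_n^2,\mathcal P,\|\cdot\|_1)\lesssim n\varepsilon_n^2$ and $B(\varepsilon_n,p_0)$ has prior mass at least $e^{-Cn\varepsilon_n^2}$, then $R\lesssim n\varepsilon_n^2$ with probability tending to one.*

PROOF. Let $u>1$. By (2.1), $u^KU_n$ is $(um)^{(n)}/m^{(n)}$ times the urn law for the base measure $u\alpha$. This factor is at most $u(en)^{um}$, and the marginal likelihood for $u\alpha$ is at most $M$. Markov's inequality gives

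$$\Pi(K>k)\le u^{-k}(en)^{um}e^R.$$

Thus $Z_k\ge Z/2$ for $k=\lceil(R+um\log(en)+1)/\log u\rceil$. Apply Theorem 3.1 with $u=e$ and with $u=n^{\gamma/2}$.

For the last assertion, bound $M$ by the sum of the likelihoods of the upper brackets. This gives $E[M/\prod_ip_0(X_i)]\le N_{[\,]}\,(1+\varepsilon_n^2)^n$. By Lemma 8.1 of Ghosal, Ghosh and van der Vaart (2000), $Z/\prod_ip_0(X_i)$ is at least $e^{-2n\varepsilon_n^2}$ times the prior mass of $B(\varepsilon_n,p_0)$, except with probability at most $1/(n\varepsilon_n^2)$. $\square$

**4. Normal mixtures: Upper bounds.** We now prove (1.1).

THEOREM 4.1. *Assume (A) and (B), and let $X_1,\dots,X_n$ be any points of $Q$. In both models (2.3) and (2.4), the Gibbs sampler has $T_{\rm rel}\le e^{CH_n}$. From any starting partition, its total variation distance to the posterior is at most $1/n$ at all times $t\ge e^{CH_n}$.*

The proof needs a version of the prior mass estimate of Ghosal and van der Vaart (2001) that holds for all data and keeps track of the number of clusters.

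LEMMA 4.1. *Under the conditions of Theorem 4.1, there is an integer $k\lesssim H_n/\lambda$ such that $Z_k(\sigma)\ge e^{-CH_n}M(\sigma)$ for all $\sigma\in[\underline\sigma,\bar\sigma]$ in model (2.3), and $Z_k\ge e^{-CH_n}M$ in model (2.4). In both models, $Z\ge e^{-CH_n}M(\underline\sigma)$.*

PROOF. Fix $\sigma$ and choose $F$ with $L(F)\ge M(\sigma)/2$. Projecting $F$ onto $Q$ does not decrease $L(F)$. Next replace $F$ by $(1-1/n)F+\mathbb P_n/n$, where $\mathbb P_n$ is the empirical measure. This loses at most a factor $4$ and ensures that $p_{F,\sigma}(X_i)\ge n^{-2}\phi_\sigma(0)$. Lemma A.2 with $B=3$ now gives $F^*=\sum_{j\le k}w_j\delta_{z_j}$ on $Q$ with $k\lesssim H_n/\lambda$ and $L(F^*)\ge M(\sigma)/32$.

Let $B_j$ be the ball of radius $n^{-4}$ about $z_j$. Then $\alpha(B_j)\ge n^{-C}$, and $f_i\ge e^{-1/n}f_i(z_j)$ on $B_j$. For $g\in\{1,\dots,k\}^n$, let $n_j$ be the number of $i$ with $g_i=j$. Let $E_g$ be the set of $\theta$ that have the same ties as $g$ and satisfy $\theta_i\in B_{g_i}$ for all $i$. By (2.1) and (2.2),

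$$U_n(E_g)\ge n^{-Ck}\,\frac{\prod_jn_j!}{n!}\ge n^{-Ck}\prod_jw_j^{n_j},$$

because a multinomial probability is at most one. Each $\theta$ belongs to at most $k^k$ of the sets $E_g$. Hence

$$k^kZ_k(\sigma)\ge e^{-1}n^{-Ck}\sum_g\prod_iw_{g_i}f_i(z_{g_i})=e^{-1}n^{-Ck}L(F^*).$$

Since $\log k\lesssim\lambda$, this proves the assertion for (2.3). For (2.4), take $\sigma=\underline\sigma$ and use the sets $B_j\times[\underline\sigma,\underline\sigma+n^{-4}]$.

Finally, $\phi_\sigma\ge(\underline\sigma/\sigma)^d\phi_{\underline\sigma}$ for $\sigma\ge\underline\sigma$. Thus $M(\sigma)\ge e^{-d}M(\underline\sigma)$ on $[\underline\sigma,(1+1/n)\underline\sigma]$, an interval of prior mass at least $n^{-C}$. The last assertion follows. $\square$

PROOF OF THEOREM 4.1. For model (2.4), the bound on $T_{\rm rel}$ follows from Theorem 3.1 and Lemma 4.1. For model (2.3), these results give

$$E\operatorname{Var}(h\mid\sigma)\le e^{CH_n}\sum_iE\operatorname{Var}(h\mid\theta_{-i},\sigma).\tag{4.1}$$

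It remains to bound the variance of $v(\sigma)=E(h\mid\sigma)$.

The prior mean of $S$ is $O(n\lambda)$. Its mean under $\Pi(\cdot\mid\sigma)$ is no larger, because $l_\sigma$ is decreasing in $S$. Hence $\Pi(S\le n^2\mid\sigma)\ge1/2$. On $\{S\le n^2\}$, the derivative of $\log l_\sigma$ with respect to $\sigma$ is $O(n^5)$. It follows that

$$\int\min(l_\sigma,l_{\sigma'})\,dU_n\ge Z(\sigma)/4\qquad\text{if }|\sigma-\sigma'|\le2n^{-6}.$$

Therefore

$$\begin{aligned}D&:=\frac1Z\iint_{|\sigma-\sigma'|\le2n^{-6}}(v(\sigma)-v(\sigma'))^2Z(\sigma)\,dG(\sigma)\,dG(\sigma')\\&\le\frac4Z\iiint(v(\sigma)-v(\sigma'))^2\min(l_\sigma,l_{\sigma'})\,dU_n\,dG(\sigma)\,dG(\sigma')\\&\le16\,E\operatorname{Var}(v\mid\theta)\ \le\ 32\,E\operatorname{Var}(h\mid\theta)+32\,E\operatorname{Var}(h\mid\sigma).\end{aligned}\tag{4.2}$$

For the second inequality, center both terms at $E(v\mid\theta)$. For the third, write $v=h-(h-v)$.

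The monotonicity of $M(\sigma)$ and Lemma 4.1 give

$$Z(\sigma)\le e^{CH_n}Z(\sigma')\qquad\text{whenever }\underline\sigma\le\sigma'\le\sigma\le\bar\sigma.\tag{4.3}$$

Divide $[\underline\sigma,\bar\sigma]$, from left to right, into intervals $J_1,\dots,J_r$ with lengths between $n^{-6}/2$ and $n^{-6}$. Then $r\lesssim n^6$ and $G(J_j)\ge n^{-C}$. Let $v_j$ be the $G$-average of $v$ over $J_j$. For $\sigma\in J_j$,

$$(v(\sigma)-v_1)^2\le r\Big[(v(\sigma)-v_j)^2+\sum_{i<j}(v_i-v_{i+1})^2\Big].$$

Integrate this against $Z(\sigma)dG(\sigma)/Z$. By Jensen's inequality, the first terms contribute at most $n^CD$. For $i<j$ and $\sigma\in J_j$, Jensen's inequality and (4.3) give

$$Z(\sigma)(v_i-v_{i+1})^2\le e^{CH_n}\int_{J_i}\int_{J_{i+1}}(v(\tau)-v(\tau'))^2Z(\tau)\,dG(\tau')\,dG(\tau)\le e^{CH_n}ZD.$$

Thus $\operatorname{Var}v\le e^{CH_n}D$. With (4.1) and (4.2), this proves $T_{\rm rel}\le e^{CH_n}$.

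In either model, Jensen's inequality shows that every partition has

$$\Pi(\mathcal C)\ge U_n(\mathcal C)\,(\underline\sigma/\bar\sigma)^{nd}e^{-Cn\lambda/\underline\sigma^2}\ge e^{-n^4}.$$

The assertion on total variation now follows from (2.5). $\square$

After this many steps, the sampler has the accuracy of the posterior. For $d=1$ and fixed $\underline\sigma$, the rate in the next theorem is $(\log n)/\sqrt n$.

THEOREM 4.2. *Assume (A) and (B). In both models there is a constant $C$ such that*

$$P\big(d_H(p^{(t)},p_0)>C\sqrt{H_n/n}\big)\to0,$$

*uniformly over $p_0\in\mathcal P_0$, starting partitions and $t\ge e^{CH_n}$.*

PROOF. By Theorem 4.1 it suffices to consider a draw from the posterior. We use the likelihood ratio argument of Zhang (2009) and Saha and Guntuboyina (2020).

Every density in either model is a location mixture with scale $\underline\sigma$. By Lemma A.2, we can choose at most $e^{CH_n}$ such densities $q_j$ with $d_H(q_j,p_0)>\varepsilon$, so that every such $p$ with $d_H(p,p_0)>\varepsilon$ satisfies $p\le q_j+n^{-3}$ on $Q$ for some $j$. Now

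$$E\prod_i\Big(\frac{q_j+n^{-3}1_Q}{p_0}\Big)^{1/2}(X_i)\le\Big(1-\frac{\varepsilon^2}2+\frac1n\Big)^n.$$

Suppose that the data lie in $Q$. By Markov's inequality, outside an event of probability $e^{CH_n-n\varepsilon^2/4}$, all these $p$ have likelihood at most $e^{-n\varepsilon^2/2}\prod_ip_0(X_i)$. Lemma 4.1 gives $Z\ge e^{-CH_n}\prod_ip_0(X_i)$. Take $n\varepsilon^2$ to be a large multiple of $H_n$. $\square$

**5. Normal mixtures: Lower bounds.** In this section and the next we consider the location model (2.3). A *random start with $K_0$ labels* gives the observations independent uniform labels in $\{1,\dots,K_0\}$, independently of the data, and starts from the resulting partition. The case $K_0=1$ is the start from one cluster.

We say that a sampler *has error at least $\varepsilon$ up to time $T$* if every convex combination $p$ of the outputs $p^{(t)}$, $t\le T$, satisfies $\|p-p_0\|_1\ge\varepsilon$. This covers single draws and ergodic averages, with or without burn-in. Probabilities refer jointly to the data and the sampler.

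THEOREM 5.1. *Assume (A), (B) and one of the following:*

(a) *$\underline\sigma$ is fixed and $\underline\sigma^2/\bar\sigma^2<\kappa<1/2$;*

(b) *$\underline\sigma\to0$, $\underline\sigma\ge n^{-\gamma}$ for some $\gamma<1/d$, and $0<\kappa<(1-\gamma d)/2$.*

*Then there are $c>0$ and densities $p_0=p_{0,n}\in\mathcal P_0$ such that, for every alternating sampler, with probability tending to one:*

(i) *$T_{\rm mix}\ge e^{cH_n}$;*

(ii) *from a random start with $K_0\le cH_n/\lambda$ labels, the sampler has error at least $n^{-\kappa}/3$ up to time $e^{cH_n}$.*

*In particular, for these densities the Gibbs sampler has $\log T_{\rm mix}\asymp\underline\sigma^{-d}(\log n)^{d+1}$ with probability tending to one.*

The true density will be a normal density with a fine ripple. One wide component fits everything but the ripple, at a small prior cost. Many narrow components fit the ripple as well. At an intermediate scale many components are needed, and yet the ripple cannot be fitted. The sampler has to pass through that scale.

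Fix $s>0$ and $0<\gamma<1/d$. Let $q=\phi_s$ and

$$p_0(x)=q(x)\,(1+a\sin\Omega x_1),\tag{5.1}$$

where $x_1$ is the first coordinate of $x$. Let $a$, $\Omega$ and an intermediate scale $\sigma_*$ be positive sequences with

$$\sigma_*\ge n^{-\gamma},\quad\limsup\sigma_*<s,\quad a\le\tfrac12,\quad na^2\to\infty,\quad a\,e^{-\sigma_*^2\Omega^2/2}\le\frac1n.\tag{5.2}$$

These conditions imply $\sigma_*\Omega\ge\sqrt\lambda$. Put $H_*=H(\sigma_*)$.

If $p$ is a location mixture with scale $\sigma_*$, its Fourier transform satisfies $|\hat p(\omega)|\le e^{-\sigma_*^2|\omega|^2/2}$. Hence

$$\Big|\int a\sin(\Omega x_1)\,p(x)\,dx\Big|\le\frac1n.\tag{5.3}$$

On the other hand, $\int\sin(\Omega x_1)p_0(x)\,dx=a(1-e^{-2s^2\Omega^2})/2$. So every such $p$ satisfies

$$\|p-p_0\|_1\ge a/3.\tag{5.4}$$

The first lemma measures the depth of the barrier.

LEMMA 5.1. *Let $\alpha$ be any fixed base measure on $\mathbb R^d$. Under (5.1) and (5.2), there is $c>0$ such that $Z(\sigma_*)\le e^{-cH_*}\prod_iq(X_i)$ with probability tending to one.*

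PROOF. Put $\epsilon=(1-\gamma d)/4$, $\eta=\min(1/4,\sqrt\epsilon)$, $\rho^2=s^2-\sigma_*^2$, and

$$\ell=\rho\sqrt{\frac{\epsilon\lambda}{2d}},\qquad N=\Big\lfloor\frac{\eta\ell\sqrt\lambda}{2\pi\sqrt d\,\sigma_*}\Big\rfloor,\qquad k=(2N+1)^d.$$

Then $k\lambda\asymp H_*=o(n^{1-2\epsilon})$. Let $\mathcal T_N$ be the space of real trigonometric polynomials with frequencies $\pi j/\ell$, where $j\in\mathbb Z^d$ and $|j|_\infty\le N$. The space $\mathcal T_{2N}$ has dimension at most $2^dk$, and its frequencies satisfy $|\omega|\le\eta\sqrt\lambda/\sigma_*\le\Omega/4$. For a signed measure $\mu$, put

$$\|\mu\|_*=\sup\{\mu u:u\in\mathcal T_{2N},\ \|u\|_\infty\le1\}.$$

The unit ball of $\mathcal T_{2N}$ has a $\frac12$-net with at most $5^{2^dk}$ elements. By Hoeffding's inequality, a sample from any distribution $P$ therefore satisfies

$$P^n\big(\|\mathbb P_n-P\|_*>n^{-\epsilon}/2\big)\le\exp(-n^{1-2\epsilon}/64).\tag{5.5}$$

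For $p=p_{F,\sigma_*}$, write $p\cdot(1+a\sin\Omega x_1)=c_p\,\tilde p$, where $\tilde p$ is a probability density. By (5.3), $|c_p-1|\le1/n$. For $|\omega|\le\Omega/4$, the Fourier transform of $ap\sin\Omega x_1$ is bounded by

$$a\,e^{-(9/16)\sigma_*^2\Omega^2/2}\le n^{-9/16}.$$

By Parseval's identity, the coefficients of a function in the unit ball of $\mathcal T_{2N}$ have $\ell_1$-norm at most $(2^dk)^{1/2}$. Thus

$$\|\tilde p-p\|_*\le n^{-1}+(2^dk)^{1/2}n^{-9/16}\le n^{-\epsilon}/2.\tag{5.6}$$

Let $\Gamma=N(0,\rho^2I)$, so that $q=p_{\Gamma,\sigma_*}$ and $\tilde q=p_0$. By (5.5) and (5.6), the event $E_n=\{\|\mathbb P_n-q\|_*\le n^{-\epsilon}\}$ has probability tending to one. Let

$$\mathcal N=\{F:\|p_{F,\sigma_*}-q\|_*\le2n^{-\epsilon}\}.$$

If $F\notin\mathcal N$, then $\|\mathbb P_n-\tilde p\|_*>n^{-\epsilon}/2$ on $E_n$. Fubini's theorem and (5.5) now give

$$E\Big[1_{E_n}\frac{Z(\sigma_*)}{\prod_iq(X_i)}\Big]=\int c_p^n\,\tilde P^n(E_n)\,D_\alpha(dF)\le e\big[D_\alpha(\mathcal N)+\exp(-n^{1-2\epsilon}/64)\big].\tag{5.7}$$

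It remains to bound $D_\alpha(\mathcal N)$. For $u\in\mathcal T_{2N}$, let $v=\sum_j(-\sigma_*^2\Delta/2)^ju/j!$, where $\Delta$ is the Laplacian. Then $v\in\mathcal T_{2N}$ and $v*\phi_{\sigma_*}=u$. Bernstein's inequality for trigonometric polynomials gives $\|\Delta u\|_\infty\le d(2\pi N/\ell)^2\|u\|_\infty$, so that $\|v\|_\infty\le n^{\eta^2/2}\|u\|_\infty$. Consequently,

$$\|F-\Gamma\|_*\le\delta:=2n^{-\epsilon/2}\qquad\text{for }F\in\mathcal N.$$

Take the usual real trigonometric basis of $\mathcal T_N$, orthonormal for the uniform distribution on $[-\ell,\ell]^d$. Let $\psi$ be the vector of these $k$ functions divided by $\sqrt k$, so that $|\psi|\equiv1$. By the choice of $\ell$, the measure $\Gamma$ is at least $n^{-\epsilon/4}$ times that uniform distribution. Hence all eigenvalues of $\Gamma\psi\psi^T$ are at least $2\tau$, where $\tau=n^{-\epsilon/4}/(2k)$.

Let $F\in\mathcal N$. Then $|F\psi-\Gamma\psi|\le\delta$. For any matrix $B$ of operator norm at most one, $\psi^TB\psi$ lies in the unit ball of $\mathcal T_{2N}$. So $(F-\Gamma)\psi\psi^T$ has trace norm at most $\delta$, and at most $\delta/\tau=4kn^{-\epsilon/4}\le k/2$ of its eigenvalues exceed $\tau$ in absolute value. It follows that $F\psi\psi^T$ has at least $r=\lceil k/2\rceil$ eigenvalues not smaller than $\tau$. Lemma A.1 gives

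$$D_\alpha(\mathcal N)\lesssim\frac{(4m\delta/\tau)^r}{\delta\,r!}\le n^{\epsilon/2}\big(32em\,n^{-\epsilon/4}\big)^r\le e^{-cH_*}.$$

Apply Markov's inequality to (5.7). $\square$

The second lemma shows that an alternating sampler cannot jump over the barrier.

LEMMA 5.2. *Assume (5.1) and (5.2). Suppose that $\alpha$ is fixed and has a density bounded below near the origin, and that $G[s,s+1/n]\ge n^{-C}$. Then there is $c>0$ such that, with probability tending to one, an alternating sampler with a random start with $K_0\le cH_*/\lambda$ labels has $\sigma>\sigma_*$ at all times up to $e^{cH_*}$. On this event it has error at least $a/3$ up to that time.*

PROOF. Define

$$W=\{S(\theta)\le nd\sigma_*^2,\ \sigma>\sigma_*\}\cup\{S(\theta)>nd\sigma_*^2,\ \sigma\le\sigma_*\}.$$

The function $\sigma\mapsto l_\sigma(\theta)$ increases until $\sigma^2=S(\theta)/(nd)$ and then decreases. Thus $l_\sigma\le l_{\sigma_*}$ on $W$, and

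$$\Pi(W)\le Z(\sigma_*)/Z.\tag{5.8}$$

A step from $\sigma>\sigma_*$ to $\sigma\le\sigma_*$ leaves $\theta$ unchanged, and so it begins or ends in $W$.

Let the initial clusters have sizes $n_j$ and sample means $\bar X_j$. Initially,

$$S(\theta)\ge\sum_i|X_i|^2-\sum_jn_j|\bar X_j|^2.$$

The density $p_0\le2q$ has second moment $ds^2$, and its mean tends to zero because $\Omega\to\infty$. The labels are independent of the data and $K_0=o(n)$. So the last sum has expectation $o(n)$, and $S(\theta)\ge nds^2-o_P(n)$. With probability tending to one, the initial state therefore has $\sigma>\sigma_*$ or lies in $W$. It suffices to show that $W$ is not visited.

Consider a partition with at most $K_0$ clusters. The random start chooses it with probability at most $K_0^{K_0-n}$. Its prior probability is at least $n^{-CK_0}K_0^{-n}$, by (2.1), (2.2) and $n!/\prod_jn_j!\le K_0^n$. Given the partition, the prior probability that all $|\theta_i|\le1/n$ and $\sigma\in[s,s+1/n]$ is at least $n^{-CK_0}$. On that set $l_\sigma(\theta)\gtrsim\prod_iq(X_i)$, provided that $\sum_i|X_i|^2\le2nds^2$, which has probability tending to one. Hence the initial law is at most

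$$n^{CK_0}\,\frac Z{\prod_iq(X_i)}\;\Pi.$$

Since the transitions preserve $\Pi$, the same bound holds at every time. By (5.8) and Lemma 5.1, for data in an event of probability tending to one, the chance of visiting $W$ by time $T$ is at most

$$(T+1)\,n^{CK_0}e^{-c_1H_*},$$

where $c_1$ is the constant of Lemma 5.1. This tends to zero for $T=e^{cH_*}$ if $c$ is small.

Finally, a convex combination of mixtures with scales above $\sigma_*$ is a location mixture with scale $\sigma_*$, and so (5.4) applies to it. $\square$

PROOF OF THEOREM 5.1. We first choose scales $\sigma_0<\sigma_*<s$ in $(\underline\sigma,\bar\sigma)$ such that

$$\frac{\sigma_0^2s^2}{(s^2-\sigma_0^2)\,\sigma_*^2}\le\frac\kappa{1-\kappa}.\tag{5.9}$$

In case (a), take fixed values with $\sigma_0$ close to $\underline\sigma$ and with $\sigma_*$ and $s$ close to $\bar\sigma$. In case (b), take $s=\bar\sigma/2$, $\sigma_0=2\underline\sigma$ and $\sigma_*=(8/\kappa)^{1/2}\underline\sigma$. Put

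$$a=n^{-\kappa},\qquad\Omega^2=2(1-\kappa)\lambda/\sigma_*^2.$$

Then (5.2) holds, $H_*\asymp H_n$ and $H_n=o(na^2)$.

Next we check that (5.1) belongs to $\mathcal P_0$. Let $\rho_0^2=s^2-\sigma_0^2$ and $a_0=a\exp(\Omega^2\sigma_0^2s^2/(2\rho_0^2))$. By (5.9), $a_0\le1$. Let $F_0$ have density

$$\phi_{\rho_0}(z)\,\big(1+a_0\sin(\Omega s^2z_1/\rho_0^2)\big)\le2\phi_{\rho_0}(z).$$

We have $\phi_{\sigma_0}(x-z)\phi_{\rho_0}(z)=q(x)\,\phi_{\rho_0\sigma_0/s}(z-\rho_0^2x/s^2)$. Integrating over $z$ gives $p_{F_0,\sigma_0}=p_0$, and the bound on the density gives the moment condition. Assertion (ii) now follows from Lemma 5.2.

For (i), it suffices by Lemma 5.2 with $K_0=1$ to show that $\Pi(\sigma>\sigma_*)\to0$ in probability. By (5.3),

$$E\,\frac{\int_{\sigma>\sigma_*}Z(\sigma)\,dG(\sigma)}{\prod_iq(X_i)}\le(1+1/n)^n\le e.$$

The variable $\sum_i\log(p_0/q)(X_i)$ has variance at most $4na^2$. By (5.4) and Pinsker's inequality, its mean is at least $na^2/18$. Lemma 4.1 therefore gives, with probability tending to one,

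$$Z\ge e^{-CH_n}\prod_ip_0(X_i)\ge e^{na^2/20-CH_n}\prod_iq(X_i).$$

Since $H_n=o(na^2)$, this proves (i). The final assertion follows from Theorem 4.1. $\square$

**6. Smooth densities.** Lemma 5.2 places no restriction on the prior for small scales. It therefore applies to the inverse gamma priors used for adaptive estimation.

THEOREM 6.1. *In the location model, let $\alpha$ be a fixed base measure with a density bounded below near the origin. Let $G$ be a fixed distribution on $(0,\infty)$ with a density bounded below near some $s>0$. Let $\beta>0$ and*

$$n^{-\beta/(2\beta+d)}\le\varepsilon_n\le\big(s^2/(8\log n)\big)^{\beta/2}.$$

*The densities $p_0(x)=\phi_s(x)\big(1+\varepsilon_n\sin(\varepsilon_n^{-1/\beta}x_1)\big)$ lie between $\phi_s/2$ and $3\phi_s/2$ and have bounded $\beta$-Hölder norms. Under these densities, with probability tending to one, an alternating sampler with a random start with a bounded number of labels has error at least $\varepsilon_n/3$ up to time*

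$$\exp\big(c\,\varepsilon_n^{-d/\beta}(\log n)^{1+d/2}\big).$$

PROOF. The function $\varepsilon\sin(\varepsilon^{-1/\beta}x_1)$ has $\beta$-Hölder norm bounded uniformly in $\varepsilon\le1$, and so does its product with $\phi_s$. Take $a=\varepsilon_n$, $\Omega=\varepsilon_n^{-1/\beta}$ and $\sigma_*=\sqrt{2\lambda}/\Omega\le s/2$. Then (5.2) holds with $\gamma=1/(2\beta+d)$, and $H_*\asymp\varepsilon_n^{-d/\beta}\lambda^{1+d/2}$. Apply Lemma 5.2. $\square$

REMARK 6.1. The largest $\varepsilon_n$ shows that, from these starts, the worst-case error in polynomial time is at least a multiple of $(\log n)^{-\beta/2}$. At the other end, an error of $n^{-\beta/(2\beta+d)}$ times a power of $\log n$ requires at least $\exp(n^{d/(2\beta+d)-o(1)})$ steps. The quantity $\varepsilon^{-d/\beta}$ is again an entropy, that of a Hölder ball on a cube. For comparison, if $G$ is uniform on $[\varepsilon_n^{1/\beta},\bar\sigma]$ and (A) holds, then by Theorem 4.1 the Gibbs sampler has mixed by time $\exp(C\varepsilon_n^{-d/\beta}(\log n)^{d+1})$.

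**7. Extensions and variations.** Theorem 3.1 also covers the collapsed sampler of MacEachern (1994), which redraws the cluster of observation $i$ given the partition $\mathcal C_{-i}$ of the others. Indeed, $\mathcal C_{-i}$ is a function of $\theta_{-i}$, and so $E\operatorname{Var}(h\mid\theta_{-i})\le E\operatorname{Var}(h\mid\mathcal C_{-i})$.

The lower bounds extend to samplers with auxiliary variables, such as $F$ itself or slice variables. It is enough that the invariant law has marginal $\Pi$, that the auxiliary variables are initialized from their conditional law, and that $\theta$ and $\sigma$ never change in the same step.

For Pitman–Yor mixtures, the general bound takes a simpler form.

THEOREM 7.1. *Replace $D_\alpha$ by the Pitman–Yor process with discount $\tau\in(0,1)$, strength $m>0$ and nonatomic base distribution. For any positive bounded kernel and any data,*

$$\operatorname{Var}h\le\frac{6n(en)^{m+m/\tau}}m\,\frac MZ\sum_{i=1}^nE\operatorname{Var}(h\mid\theta_{-i}).$$

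PROOF. Follow the proof of Theorem 3.1 with $k=n$. With $v=m/\tau$, the probability (2.1) becomes $\tau^Kv^{(K)}\prod_j(1-\tau)^{(n_j-1)}/m^{(n)}$ [Pitman (1995)]. If $I$ is a union of $j$ of the $K$ clusters, the right side of (3.5) acquires the factor $v^{(j)}v^{(K-j)}/v^{(K)}$. The count $n^k$ is therefore replaced by

$$\sum_j\binom Kj\frac{v^{(j)}v^{(K-j)}}{v^{(K)}}=\frac{(2v)^{(K)}}{v^{(K)}}\le2(en)^v.\qquad\square$$

Some cases are not settled here. We have not shown that (1.1) is sharp for location-scale mixtures or for a known scale, since our barrier is in the common scale. The lower bounds do not cover tempering or moves that change $\sigma$ and $\theta$ together. The latter include updates of $\sigma$ with the cluster locations integrated out. Finally, the bounds on the error concern random starts, and do not exclude that a sampler started at a small scale estimates the density well long before it mixes.

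## APPENDIX

The first lemma is an upper bound for small ball probabilities of a Dirichlet process. It needs no condition on the location of the base measure.

LEMMA A.1. *Let $\psi:\Theta\to\mathbb R^k$ be measurable with $|\psi|\le1$. Let $y\in\mathbb R^k$, $0<\delta\le1$, $\tau>0$ and $1\le r\le k$. Let $\mathcal N$ be the set of $F$ such that $|F\psi-y|\le\delta$ and $F\psi\psi^T$ has at least $r$ eigenvalues not smaller than $\tau$. Then, for a constant $C_m$ depending only on $m$,*

$$D_\alpha(\mathcal N)\le\frac{C_m}\delta\,\frac{(4m\delta/\tau)^r}{r!}.$$

PROOF. Let $V$ be a gamma variable with shape $m$ and unit scale, independent of $F\sim D_\alpha$. Then $\mu=VF$ is a gamma process [Ferguson (1973)]. That is, $\mu=\sum_jw_j\delta_{z_j}$, where the points $(w_j,z_j)$ form a Poisson process with intensity $w^{-1}e^{-w}\,dw\,\alpha(dz)$.

Let $e_r$ be the $r$th elementary symmetric function of the eigenvalues of $\mu\psi\psi^T$. If $F\in\mathcal N$ and $1\le V\le1+\delta$, then $|\mu\psi-y|\le2\delta$ and $e_r\ge\tau^r$. Since $P(1\le V\le1+\delta)\ge\delta/C_m$,

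$$D_\alpha(\mathcal N)\le\frac{C_m}{\delta\tau^r}\,E\big[e_r\,1\{|\mu\psi-y|\le2\delta\}\big].$$

By the Cauchy–Binet formula, $r!\,e_r$ is the sum of $w_1\cdots w_r\det(\Psi^T\Psi)$ over ordered $r$-tuples of distinct atoms, where $\Psi$ has columns $\psi(z_1),\dots,\psi(z_r)$. The multivariate Mecke formula [Last and Penrose (2018), Theorem 4.4] shows that the last expectation equals

$$\frac1{r!}\,E\int_{\Theta^r}\int_{(0,\infty)^r}1\{|\mu\psi+\Psi w-y|\le2\delta\}\,\det(\Psi^T\Psi)\,e^{-\sum_jw_j}\,dw\,\alpha^r(dz).$$

If the determinant is positive, the set of $w$ allowed by the indicator has volume at most $(4\delta)^r\det(\Psi^T\Psi)^{-1/2}$. By Hadamard's inequality, the determinant is at most one. The expectation is thus at most $(4m\delta)^r/r!$. $\square$

The second lemma is the moment matching argument of Ghosal and van der Vaart (2001, 2007), applied cube by cube.

LEMMA A.2. *Fix $A,B>0$ and let $1/n\le\sigma\le\bar\sigma$. For every measure $F$ on $Q$ with mass at most one, there is a measure $F^*$ on $Q$ with the same mass and at most $C(\lambda/\sigma)^d$ atoms such that*

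$$\|p_{F,\sigma}-p_{F^*,\sigma}\|_\infty\le n^{-B}\phi_\sigma(0).$$

*Moreover, the class of all location mixtures with scale $\sigma$ can be covered by $e^{CH(\sigma)}$ sets of diameter at most $n^{-3}$ for the supremum norm on $Q$.*

PROOF. Divide $Q$ into $O(\sigma^{-d})$ cubes of side at most $\sigma\sqrt\lambda$, and let $J=\lceil C_2\lambda\rceil$. By Carathéodory's theorem, the restriction of $F$ to each cube has the same moments of total degree at most $2J$ as a measure with $O(\lambda^d)$ atoms in the closed cube. Let $F^*$ be the sum of these measures.

If $x$ is at distance at least $\sigma\sqrt{2B\lambda}$ from a cube, then $\phi_\sigma(x-z)\le n^{-B}\phi_\sigma(0)$ on that cube. Otherwise $u=|x-z|^2/(2\sigma^2)\le C_1\lambda$ on the cube. The first $J$ terms of the Taylor series of $e^{-u}$ then have error at most $(eC_1\lambda/J)^J\le n^{-B}/2$, if $C_2$ is large. These terms have the same integral under both measures. Summing over the cubes proves the first assertion.

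For the second, note that $\phi_\sigma(0)\le n^d$. Discard the part of $F$ outside a cube of the same form as $Q$ with a sufficiently large constant. Apply the first assertion with $B=d+4$, and round the atoms and weights to grids of mesh $n^{-C}$. Each operation changes the density on $Q$ by at most $n^{-4}$. The logarithm of the number of possible results is $O((\lambda/\sigma)^d\lambda)=O(H(\sigma))$. $\square$
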